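\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\imu}{\mathrm{i}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Beyond the Square Root of the Contrast: Preconditioning Planar FFT-Based Homogenization Schemes with Localized Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper concerns the cost of Fast Fourier Transform-based homogenization on an arbitrary $N\times N$ image of contrast $\kappa$, for which the Conjugate Gradient method needs about $N^2\kappa^{1/2}$ operations. We treat planar elliptic schemes with a localized gradient kernel, such as forward differences, finite elements, and trigonometric collocation filtered near the Nyquist frequency. A heterogeneous reference medium lowers the cost to $N^2\kappa^{1/4}$, and to $N^2\kappa^{(\omega-2)/(2\omega-2)}$ if matrices are multiplied with exponent $\omega$. These bounds hold for a randomized algorithm in exact arithmetic, up to logarithmic factors. For collocation with anisotropic conductivities, filtered or not, any smaller exponent would give a solver for dense linear systems that outperforms both Conjugate Gradients and elimination. For unfiltered collocation we obtain the bound $N^\omega$, which is optimal in the same conditional sense at high contrast.
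\end{abstract}

\section{Introduction}\label{sec:intro}

Pixel and voxel images have become the usual input of computational homogenization, and solvers built on the Fast Fourier Transform (FFT) are the usual way to process them. Their iteration counts are bounded independently of the resolution, but grow with the contrast $\kappa$ of the material. The scheme of Moulinec and Suquet~\cite{MS} needs $O(\kappa)$ iterations. The scheme of Eyre and Milton~\cite{EM} and the Conjugate Gradient (CG) method~\cite{ZVNM,BD} need $O(\sqrt\kappa)$. Vond\v{r}ejc, Zeman and Marek~\cite{VZM} explained why CG applies to the non-symmetric collocation system. They also showed that its iterates are the same for all isotropic homogeneous reference media, and they pointed to preconditioning as the way forward.

Better behavior is known under additional structure. Iteration counts can stay bounded for regular pore geometries~\cite{S20}. Low-order discretizations of isotropic scalar problems reduce to graph Laplacians, which have nearly linear solvers~\cite{ST,BHV}. A Jacobi scaling helps in experiments with smooth data~\cite{Lad}. None of this covers elasticity, anisotropic conduction or spectral derivatives on arbitrary images. There, to our knowledge, the exponent $1/2$ has not been lowered.

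We lower it in two dimensions and identify the obstacle to lowering it further. Suppose that $r\times r$ matrices are multiplied in $O(r^\omega)$ operations, $2<\omega\le3$, and set
\[
\gamma(\omega)=\frac{\omega-2}{2\omega-2}.
\]
Classical multiplication gives $\gamma=1/4$, and $\omega=2.372$~\cite{Alman} gives $\gamma<0.136$. For the localized schemes defined in Section~\ref{sec:setting}, we show in Section~\ref{sec:solution} that every $N\times N$ image can be processed in $N^2\kappa^{\gamma(\omega)}$ operations, up to logarithms. The original collocation scheme is covered once its symbol is altered in an arbitrarily thin fixed band at the Nyquist frequency. Without that change we prove only the bound $N^\omega$. In Section~\ref{sec:example} we encode any dense $m\times m$ system of polynomially bounded condition number $k$ in anisotropic collocation problems with $N\approx m$ and $\kappa\approx(mk)^2$. Hence an exponent below $\gamma(\omega)$ would improve on both classical bounds for dense systems, $m^2k$ and $m^\omega$, at the point where they meet. Section~\ref{sec:conclusions} summarizes the results and their limits.

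Several ingredients are borrowed. Preconditioning by a shifted operator is a familiar device. Our factorization is a version of the hierarchical interpolative factorization of Ho and Ying~\cite{HY}, see also~\cite{spaND}. It compresses the separators of nested dissection~\cite{George,LRT}, and its usual cost analysis assumes a bound on the ranks. The Caccioppoli argument of Bebendorf and Hackbusch~\cite{BH} gives ranks of order $K$ in a planar medium of contrast $K$. Lemma~\ref{lem:channels} sharpens this to $\sqrt K$, which the exponent $\gamma(\omega)$ requires. Reductions of general linear systems to structured ones, including trusses, are due to Kyng and Zhang~\cite{KZ}. They lose polynomial factors in the condition number, whereas we must preserve its exponent and stay on a pixel grid.

The following notation is used. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ denote the Euclidean product and norm, $\|e\|_L^2=(Le,e)$, and symmetric matrices are ordered as quadratic forms. Constants $c,C>0$ may depend on the scheme and on $\omega$, and $\Ot$ hides in addition a power of $\Lambda=\log(N\kappa)$. We count exact real operations, including square roots and Gaussian samples. Tables that depend only on the grid and the scheme are regarded as given.

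\section{Problem setting}\label{sec:setting}

Consider a periodic planar composite with a symmetric constitutive tensor $L(x)$ satisfying $I\le L(x)\le\kappa I$. In electrostatics, the cell problem asks for a field $e=e^0+\nabla u$, with a prescribed constant $e^0$ and a periodic potential $u$, such that $Le$ is divergence-free. In elasticity, $\nabla$ is replaced by the symmetric gradient. We assume nothing about the arrangement or the number of phases.

\subsection{Discretization}

The cell is the periodic grid $\Z_N^2$ with unit spacing and odd $N\ge3$. At each pixel, potentials have $p$ components, fields have $q$ components, and $L(x)$ is a $q\times q$ matrix.

\begin{definition}
A \emph{scheme} is a real Fourier multiplier $G$ whose $2\pi$-periodic $q\times p$ symbol $g$ does not depend on $N$ and satisfies
\begin{equation}\label{eq:elliptic}
c|\theta||v|\le|g(\theta)v|\le C|\theta||v|,\qquad \theta\in(-\pi,\pi)^2,\quad v\in\mathbb{C}^p .
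\end{equation}
It is \emph{localized} if the Fourier coefficients of $g$ obey $|g_x|\le C\exp(-|x|^c)$. It is a \emph{collocation scheme} if $g(\theta)=(\xi(\theta_1),\xi(\theta_2))^\T$ with $\xi(\theta)=\imu\theta$ for $|\theta|\le17\pi/18$.
\end{definition}

Forward differences~\cite{WAP}, the staggered grid~\cite{SOK} and fully integrated bilinear elements~\cite{SMK} are localized. The scheme of~\cite{MS,VZM} is the \emph{unfiltered} collocation scheme, with $\xi(\theta)=\imu\theta$ on $(-\pi,\pi)$. It is not localized, because $\xi$ jumps at $\pi$. Let $0\le\chi\le1$ be an even Gevrey function that vanishes near $\pm\pi$ and equals $1$ outside a thin band around $\pm\pi$. Then $\xi=\imu\theta\chi+\pi(1-\chi)$ defines a \emph{filtered} collocation scheme, which is localized.

Let $P$ be the orthogonal projection onto the range of $G$. It annihilates constant fields. The discrete Lippmann--Schwinger equation with reference medium $\lambda I$ reads
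\begin{equation}\label{eq:LS}
(I+B)e=e^0,\qquad B=\lambda^{-1}P(L-\lambda I).
\end{equation}
As in~\cite{VZM}, applying $I-P$ and $P$ shows that its solution is $e_*=e^0+Gu_*$, where
\begin{equation}\label{eq:normal}
G^\T LG\,u_*=-G^\T Le^0 .
\end{equation}
Thus $e_*$ minimizes $\|e^0+Gu\|_L$. To \emph{solve~\eqref{eq:LS} to tolerance} $\varepsilon\le1/2$ means to find $u$ with $\|e^0+Gu-e_*\|_L\le\varepsilon\|e_*\|_L$. Since $\|e_*\|_L\ge\|e^0\|$, the initial guess $u=0$ has relative error at most $\sqrt\kappa$.

\section{Solution by the preconditioned Conjugate Gradient method}\label{sec:solution}

We use a reference medium that has the geometry of the image but a smaller contrast $K$, and we factorize its stiffness matrix. The scheme is assumed to be localized up to and including Theorem~\ref{thm:upper}.

\begin{definition}\label{def:A}
For $1\le K\le\kappa$, let $L^K=I+(K/\kappa)L$. Let $G_R$ be the truncation of the kernel of $G$ to $|x|_\infty\le R$, where $1\le R\le C\Lambda^C$ is chosen so that $\|G-G_R\|\le N^{-1}(1+K)^{-1/2}$. With $\nabla$ the forward difference gradient, set
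\[
Fu=\bigl((L^K)^{1/2}G_Ru,\ \nabla u,\ N^{-1}u\bigr),\qquad A=F^\T F .
\]
\end{definition}

The matrix $A$ couples pixels at distance at most $2R$, and $N^{-2}I\le A\le CKI$. Its Schur complements obey the same two bounds.

\begin{lemma}\label{lem:equiv}
If $\frac12A^{-1}\le M\le2A^{-1}$, then $M$ preconditions~\eqref{eq:normal}, on potentials modulo constants, with condition number at most $C\kappa/K$.
\end{lemma}

\begin{proof}
We have $(K/\kappa)L\le L^K\le2L$ and $\|(G-G_R)u\|_{L^K}\le\|u\|/N$. Hence $(Au,u)\ge\frac{K}{2\kappa}\|Gu\|_L^2$ for all $u$. If $u$ has mean zero, then~\eqref{eq:elliptic} gives $\|\nabla u\|+\|u\|/N\le C\|Gu\|$, so $(Au,u)\le C\|Gu\|_L^2$. Insert both bounds into $(A^{-1}f,f)=\max_u\,[2(f,u)-(Au,u)]$. On vectors $f$ of mean zero this yields
\[
c\,(G^\T LG)^{+}\le A^{-1}\le C(\kappa/K)(G^\T LG)^{+},
\]
where $+$ denotes the pseudo-inverse. \qed
\end{proof}

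The next lemma says that only about $\sqrt K$ independent solutions pass through an annulus, whatever its size. Let $Q_s$ be the square of pixels at $\ell^\infty$-distance at most $s$ from a fixed center, and let $E_s(u)=\sum_{x\in Q_s}|Fu(x)|^2$.

\begin{lemma}\label{lem:channels}
Let $X,n\ge1$ be integers with $4X<N$. The space $\mathcal H$ of all $u$ with $Au=0$ on $Q_{2X}$ has a subspace of codimension at most $C\sqrt K\,n(n+R^2)$ on which
\[
\sum_{x\in Q_X}|u(x)|^2\le N^22^{-n}(Au,u).
\]
\end{lemma}

\begin{proof}
Put $h=\lfloor X/n\rfloor$ and $\rho=\lfloor h/(2C_1\sqrt K)\rfloor$, with $C_1\ge1$ fixed below. If $\rho<8R$, then $X\le CnR\sqrt K$. In this case we require $u=0$ on $Q_{X+2R}\setminus Q_X$. These are at most $CnR^2\sqrt K$ conditions, and they force $u=0$ on $Q_X$ because $A$ is positive definite.

Now let $\rho\ge8R$ and $X\le s\le2X-h$. By simultaneous diagonalization, $\mathcal H=\mathcal H_s\oplus\mathcal W$, where $E_s\le\frac12E_{s+h}$ on $\mathcal H_s$ and $E_s>\frac12E_{s+h}$ on $\mathcal W\setminus\{0\}$. We claim that
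\begin{equation}\label{eq:claim}
\dim\mathcal W\le CX/\rho\le Cn\sqrt K .
\end{equation}
The lemma then follows by intersecting the spaces $\mathcal H_s$ for $s=X,X+h,\dots,X+(n-1)h$ and using $|Fu(x)|\ge|u(x)|/N$.

To prove~\eqref{eq:claim}, we first select a thin ring in which much of $\mathcal W$ has little energy. Equip $\mathcal W$ with the scalar product $E_{s+h}$. The set $Q_{s+h}\setminus Q_s$ contains at least $h/(2\rho)$ disjoint rings $Q_{s'+\rho}\setminus Q_{s'}$. The traces on $\mathcal W$ of their energy forms sum to at most $\dim\mathcal W$. So for one ring $\Omega$, the form $E_\Omega(u)=\sum_{\Omega}|Fu|^2$ has trace at most $(2\rho/h)\dim\mathcal W$. Consequently
\begin{equation}\label{eq:ring}
E_\Omega\le(4\rho/h)\,E_{s+h}
\end{equation}
on a subspace $\mathcal W'\subset\mathcal W$ of dimension at least $\frac12\dim\mathcal W$.

Cover $\Omega$, with bounded overlap, by at most $CX/\rho$ squares of side $\rho$ contained in it. Suppose that $u\in\mathcal W'$ has mean zero on each square. The discrete Poincar\'e inequality gives $\sum_\Omega|u|^2\le C\rho^2E_\Omega(u)$. Take a $C/\rho$-Lipschitz cutoff $0\le\chi\le1$ that equals $1$ on $Q_{s'+2R}$ and vanishes outside $Q_{s'+\rho-2R}$. The commutator $[F,\chi]$ has nonzero entries only between points of $\Omega$. Its norm is at most $C\sqrt K/\rho$, by the Schur test and $\sum|x||g_x|<\infty$. From
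\[
0=(Au,\chi u)=\sum_x\chi(x)|Fu(x)|^2+(Fu,[F,\chi]u)
\]
and~\eqref{eq:ring} we obtain
\[
E_s(u)\le C\sqrt K\,E_\Omega(u)\le C_1\sqrt K(\rho/h)\,E_{s+h}(u)\le\tfrac12E_{s+h}(u).
\]
This fixes $C_1$ and shows that $u=0$. Hence $\dim\mathcal W'\le CX/\rho$, which is~\eqref{eq:claim}. \qed
\end{proof}

We next dissect the grid. If $N<32R$, then $A$ can be inverted directly at cost $\Ot(1)$, so assume otherwise. Put $w=2R$ and choose $J\ge2$ with $4w\le N/2^J<8w$. For $0\le j\le J-2$, the \emph{separators} of level $j$ are the intervals of $w$ points in $\Z_N$ that start at $\lfloor iN/2^{J}\rfloor$, with $i$ divisible by $2^j$. The intervals between them are the \emph{gaps}. A product of two gaps is a \emph{box}, a product of a gap and a separator is an \emph{edge}, and a product of two separators is a \emph{vertex}. Edges and vertices are called \emph{parts}, and their union is the \emph{skeleton}.

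An edge of level $j+1$ consists of two edges and one vertex of level $j$. A box of level $j+1$ consists of four boxes of level $j$ and a \emph{cross} of five parts. Let $\Sigma_j$ be the Schur complement of $A$ on the skeleton of level $j$. It couples two parts only if both are among the eight parts surrounding some box.

\begin{lemma}\label{lem:edge}
Let $n\ge1$ and $r=\lceil C\sqrt K\,n(n+R^2)\log N\rceil$. Let $a$ be an edge of level $j$, and let $a^c$ be the rest of that skeleton. The $(r+1)$-st singular value of the block $\Sigma_j[a,a^c]$ is at most $(NK)^C2^{-n/2}$.
\end{lemma}

\begin{proof}
For data $f$ on $a^c$, let $u$ minimize $(Au,u)$ subject to $u=f$ on $a^c$. Then $(Au,u)\le CK\|f\|^2$ and $\Sigma_j[a,a^c]f=-\Sigma_j[a,a]\,u|_a$. Moreover, $Au=0$ on the rectangle formed by $a$ and its two adjacent boxes.

Consider a point of $a$ at distance $t\ge10w$ from the nearer end of $a$, and center there a square $Q_X$ with $X=\lfloor t/5\rfloor$. Then $Q_{2X}$ lies in the rectangle. A family of $O(\log N)$ such squares covers all but $O(w^2)$ points of $a$. Apply Lemma~\ref{lem:channels} to each square and require $u=0$ at the remaining points. These are at most $r$ linear conditions on $f$, and under them $\|u|_a\|\le(NK)^C2^{-n/2}\|f\|$. The min-max principle completes the proof. \qed
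\end{proof}

To compress the edges we use the following result~\cite[Theorem~10.5]{HMT}. Let $Y$ have singular values $\sigma_i$ and at least $2r\ge4$ rows and columns. Let $\Pi$ be the orthogonal projection onto the span of the images under $Y$ of $2r$ independent standard Gaussian vectors. Then, in the Frobenius norm,
\begin{equation}\label{eq:HMT}
\mathbb E\,\|(I-\Pi)Y\|_{\mathrm F}\le\Bigl(3\sum_{i>r}\sigma_i^2\Bigr)^{1/2}.
\end{equation}
We also use that Cholesky factorization and inversion of a positive definite matrix of order $r$ cost $O(r^\omega)$, by block recursion.

\begin{lemma}\label{lem:factor}
In $\Ot(N^2K^{(\omega-2)/2})$ operations one can construct a symmetric operator $M$ such that $\frac12A^{-1}\le M\le2A^{-1}$ with probability at least $1-N^{-2}$. Storing and applying $M$ cost $\Ot(N^2)$.
\end{lemma}

\begin{proof}
Take $n=\lceil C_2\Lambda^2\rceil$ with $C_2$ large, and take $r$ from Lemma~\ref{lem:edge}.

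\emph{Algorithm.} At level $j$, each part $a$ carries a subspace $V_a$ of the functions on $a$. We store a matrix $A_j$ on $V=\bigoplus V_a$, written in orthonormal bases of the $V_a$, with the block sparsity described for $\Sigma_j$. Each basis is stored only through its coordinates in the preceding one. Initially, $V_a$ is the whole space and $A_0=\Sigma_0$ is obtained by eliminating the boxes. Two steps lead to the next level.

(i) \emph{Compression.} For each edge with $\dim V_a>2r$, form $\Pi_a$ as in~\eqref{eq:HMT} from $Y=[\,A_j[a,a^c],\ 2^{-n/2}I\,]$. Since $Y$ has full row rank, orthonormalizing the images of $\dim V_a$ Gaussian vectors gives bases of both the range and the kernel of $\Pi_a$. For all other parts let $\Pi_a=I$. Define $A_j'$ by keeping the diagonal blocks of $A_j$ and replacing each off-diagonal block by $\Pi_aA_j[a,b]\Pi_b$. Split
\[
V_a=\ker\Pi_a\oplus V_a',\qquad V_a'=A_j[a,a]^{-1}\operatorname{ran}\Pi_a .
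\]
Then $\ker\Pi_a$ is $A_j'$-orthogonal to $V_a'$ and to every $V_b$ with $b\ne a$, so it decouples.

(ii) \emph{Elimination.} Restrict $A_j'$ to $\bigoplus V_a'$ and eliminate the unknowns on the crosses. Different crosses are not coupled. Merge the spaces $V'_a$ that belong to one part of level $j+1$. The result is $A_{j+1}$, and it has the required sparsity.

The last matrix $A_{J-2}$ has boundedly many blocks and is inverted directly. Block elimination gives
\[
(A_j')^{-1}=Y_j+Z_jA_{j+1}^{-1}Z_j^\T
\]
with block-sparse matrices $Y_j\ge0$ and $Z_j$. A formula of the same form expresses $A^{-1}$ through $A_0^{-1}$. We define $M$ by these formulas, using at each level the approximation of $(A_j')^{-1}$ in place of $A_j^{-1}$.

\emph{Cost.} Level $j$ has $O(N^24^{-j})$ parts, each of dimension $\Ot(\min\{2^j,\sqrt K\})$. Its construction costs
\[
\Ot\bigl(N^24^{-j}\min\{2^j,\sqrt K\}^\omega\bigr)\le\Ot\bigl(N^2K^{(\omega-2)/2}\bigr).
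\]
For storage and application, $\omega$ is replaced by $2$. There are $O(\log N)$ levels.

\emph{Accuracy.} We maintain the following invariant. There is a form $\widetilde\Sigma_j$ on the whole skeleton such that
\[
\eu^{-\delta_j}\Sigma_j\le\widetilde\Sigma_j\le\eu^{\delta_j}\Sigma_j ,
\]
its restriction to $V$ is $A_j$, and the $\widetilde\Sigma_j$-orthogonal complement of $V$ is a sum $\bigoplus W_a$ of subspaces supported on single parts. At level $0$ this holds with $\delta_0=0$.

Assume the invariant with $\delta_j\le1$. The block $A_j[a,a^c]$ is a compression of $\widetilde\Sigma_j[a,a^c]$ by isometries. By Lemma~\ref{lem:edge}, the matrix $Y$ therefore has $\sigma_{r+1}\le(NK)^C(\delta_j+2^{-n/2})$. By~\eqref{eq:HMT} and Markov's inequality, $\|(I-\Pi_a)Y\|$ obeys a bound of the same form, except with probability $N^{-4}$. There are at most $N^2$ edges over all levels, and we discard these exceptional events. Each part is coupled to boundedly many others, and $A_j\ge cN^{-2}I$. Hence
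\[
\eu^{-\eta_j}A_j\le A_j'\le\eu^{\eta_j}A_j,\qquad\eta_j=(NK)^C(\delta_j+2^{-n/2}),
\]
provided $\eta_j\le1$.

In $\widetilde\Sigma_j$, replace the summand $A_j$ by $A_j'$, and move $\ker\Pi_a$ from $V_a$ to $W_a$. The new decomposition is orthogonal for the new form, and both of its summands split over the parts. Minimization over the values on the crosses can thus be carried out in each summand separately, and on $\bigoplus V_a'$ it produces $A_{j+1}$. Taking Schur complements preserves the order of forms. So the invariant holds at level $j+1$ with $\delta_{j+1}=\delta_j+\eta_j$.

It follows that $\sum_j\eta_j\le(NK)^{C\log N}2^{-n/2}$, which is at most $\log2$ when $C_2$ is large. Since $Y_j\ge0$, backward induction shows that $M$ and $A^{-1}$ agree within the factor $\exp\sum_j\eta_j\le2$. \qed
\end{proof}

These lemmas combine into the first main result.

\begin{theorem}\label{thm:upper}
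For every localized planar scheme and every image with $I\le L\le\kappa I$, the system~\eqref{eq:LS} can be solved to tolerance $\varepsilon$, with probability at least $1-N^{-2}$, in
\[
\Ot\bigl(N^2\kappa^{\gamma(\omega)}\log(1/\varepsilon)\bigr)
\]
operations and $\Ot(N^2)$ storage. Classical matrix multiplication gives the exponent $1/4$.
\end{theorem}

\begin{proof}
Apply CG to~\eqref{eq:normal} with the preconditioner of Lemma~\ref{lem:factor}. By Lemma~\ref{lem:equiv}, $O(\sqrt{\kappa/K}\log(\kappa/\varepsilon))$ iterations suffice. Each costs $\Ot(N^2)$, since $G$ is applied by the FFT. The total is
\[
\Ot\Bigl(N^2\bigl[K^{(\omega-2)/2}+(\kappa/K)^{1/2}\log(1/\varepsilon)\bigr]\Bigr).
\]
For $K=\kappa^{1/(\omega-1)}$, both powers equal $\kappa^{\gamma(\omega)}$. \qed
\end{proof}

\begin{remark}
The choice $K=\kappa$ with $\omega=3$ is also of interest. Up to logarithms, the set-up then costs as much as the classical bound for one CG solve, and every further load costs $\Ot(N^2\log(1/\varepsilon))$.
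\end{remark}

For the unfiltered scheme, the jump of the symbol couples distant pixels along each grid line, and the proof of Lemma~\ref{lem:channels} does not apply. Elimination without compression remains available.

\begin{proposition}\label{prop:direct}
For the unfiltered planar collocation scheme, the system~\eqref{eq:LS} can be solved to tolerance $\varepsilon$ in $\Ot(N^\omega+N^2\log(1/\varepsilon))$ operations.
\end{proposition}

\begin{proof}
For $z=\eu^{\imu\theta}$ with $|\theta|\le\pi-\pi/N$,
\[
\imu\theta=\int_0^1\Bigl(\frac{z}{1+sz}-\frac{z^{-1}}{1+sz^{-1}}\Bigr)\,\mathrm ds,\qquad|1+sz^{\pm1}|\ge\max\{1-s,\,2/N\}.
\]
Grade $[0,1]$ dyadically towards $1$, down to length $1/N$. The distance of each panel from the poles is at least a fixed multiple of its length, so Gauss quadrature converges on it at a uniform geometric rate. Thus $O(\Lambda^2)$ nodes $s_i$, with positive weights $c_i$ of sum one, give an operator $G'$ with $\|G-G'\|\le N^{-1}\kappa^{-1/2}$.

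Let $Z_\alpha$ be the unit shift in direction $\alpha$. Introduce unknowns $v^\pm_{\alpha i}$, put $e(v)_\alpha=\sum_ic_i(Z_\alpha v^+_{\alpha i}-Z_\alpha^{-1}v^-_{\alpha i})$, and consider the positive definite form
\[
\|e(v)\|_L^2+N^{-2}\|u\|^2+\kappa N^2\sum_{\alpha,i,\pm}\|(I+s_iZ_\alpha^{\pm1})v^\pm_{\alpha i}-u\|^2 .
\]
The last term bounds $\|e(v)-G'u\|_L^2$ from above, and it vanishes for one choice of $v$. So the minimum over $v$ is within constant factors of $\|Gu\|_L^2+N^{-2}\|u\|^2$.

The form has range $2$ and $O(\Lambda^2)$ unknowns per pixel. The algorithm of Lemma~\ref{lem:factor} without step~(i) factorizes it exactly in $\Ot(N^\omega)$ operations, and applies its inverse in $\Ot(N^2)$. As in Lemma~\ref{lem:equiv}, the $u$-block of this inverse preconditions~\eqref{eq:normal} with bounded condition number. \qed
\end{proof}

\section{A hard example}\label{sec:example}

Fix a collocation scheme, filtered or not. We construct a conductor whose cell problem solves a prescribed dense system
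\begin{equation}\label{eq:dense}
Wx=f,\qquad W\in\R^{m\times m},\qquad\text{singular values of $W$ in }[1/k,1].
\end{equation}
Write the pixels as $(t,y)$, and let $D$ be the discrete derivative in $y$. High conductivity in the direction $(1,-s)$ nearly enforces $\partial_tu=sDu$. We read this as an evolution in $t$ with control $s$, and use it to multiply by $W$ one diagonal at a time, as a systolic array would.

Fix $\delta\in(0,1)$ and $b\ge1$. Let $m$ be large, $k\le m^b$, and $\ell=\lceil m^{\delta/2}\rceil$. An approximation order $n$ is chosen last, depending on $\delta$ and $b$, and constants may depend on all three. The grid size will be an odd multiple of $9$ with $N\asymp m\ell^2$. A quantity is \emph{negligible} if it is $O(m^{C_0}\ell^{-n})$ with $C_0$ independent of $n$. For functions of $y$, the symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ now refer to the mean over $y$.

\subsection{A program for the matrix-vector product}

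Divide the rows into nine classes by $a=y\bmod9$. On class $a$, a function $u(y)$ is interpolated by a unique $N$-periodic trigonometric polynomial $u_a$ with frequencies in $(-\pi/9,\pi/9)$. We call $u_a$ a \emph{register}. The product $\ip{\cdot}{\cdot}$ of two registers equals the mean of their product over any one class. Differentiating the interpolant $\sum_au_a(y)\frac{\sin\pi(y-a)}{9\sin(\pi(y-a)/9)}$ gives, for the unfiltered scheme,
\begin{equation}\label{eq:reg}
(Du)_a=u_a'+\sum_{a'}d_{a-a'}u_{a'},\qquad d_0=0,\quad d_j=\frac{\pi(-1)^j}{9\sin(\pi j/9)} .
\end{equation}
A register is \emph{narrow} if its frequencies lie in $[-\pi/18,\pi/18]$. A function with narrow registers has frequencies of modulus at most $17\pi/18$. So for any collocation scheme, \eqref{eq:reg} holds when all $u_a$ are narrow. By duality it also holds for arbitrary $u$ when tested against a narrow register.

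Write $v=(u_a)_{a\ne3}=(u_0,z)$. Call $v$ \emph{grounded} if $u_4=\dots=u_8=0$. For $\beta\in\{4,5,6,7\}$, use~\eqref{eq:reg} to define
\begin{equation}\label{eq:H}
H_\beta v=(Du)_0-\frac{d_{-3}}{d_{\beta-3}}(Du)_\beta ,
\end{equation}
in which $u_3$ cancels.

\begin{lemma}\label{lem:ops}
There are constant linear combinations $H^0,H^1,H^2$ of the $H_\beta$, and a multiple $H^3$ of $H_4-H_5$, such that
\[
H^0v=u_0'+\cK_0z,\quad H^1v=\cK_1z,\quad H^2v=\cK_2z,\quad H^3v=u_0+\cK_3z .
\]
The $\cK_i$ are differential operators of order at most one with constant coefficients. On grounded states, $\cK_0z=0$, $\cK_1z=u_1$, $\cK_2z=u_2$ and $\cK_3z=c_1u_1+c_2u_2$ with real constants $c_1,c_2$.
\end{lemma}

\begin{proof}
On grounded states,
\[
H_\beta v=u_0'+\sum_{a=0}^2\Bigl(d_{-a}-d_{-3}\frac{d_{\beta-a}}{d_{\beta-3}}\Bigr)u_a .
\]
Column operations and row scalings turn the $4\times4$ matrix of coefficients into $[d_{\beta-a}]$, with $4\le\beta\le7$ and $0\le a\le3$. Up to nonzero row and column factors, this is the Cauchy matrix $[(\eu^{2\pi\imu\beta/9}-\eu^{2\pi\imu a/9})^{-1}]$, all of whose minors are nonzero. Its invertibility gives $H^0,H^1,H^2$. A $2\times2$ minor shows that the coefficients of $u_0$ in $H_4$ and $H_5$ differ, which gives $H^3$. \qed
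\end{proof}

Choose $\vartheta\in(2\pi/N)\Z$ with $\pi/36\le(4n+10)m\vartheta\le\pi/18$, and put $\zeta=\vartheta y$. Trigonometric polynomials in $\zeta$ of degree at most $(4n+10)m$ are then narrow. Identify $\R^m$ isometrically with the space $\cX$ spanned by $\sqrt2\cos l\zeta$, $m<l\le2m$. Extended by zero, $W$ becomes an integral operator with a kernel satisfying $|W(\zeta,\zeta')|\le2m$.

We normalize $\|f\|=1$ and may assume that
\begin{equation}\label{eq:flat}
\|f\|_\infty\le C\sqrt{\log m}.
\end{equation}
Indeed, multiply the equations~\eqref{eq:dense} by random signs. By Hoeffding's inequality at $20m$ equidistant points, \eqref{eq:flat} then holds with probability at least $1/2$, and one FFT checks it.

An \emph{instruction} $(i,\sigma)$ is the unit-time flow of $\dot u_0=\sigma H^iv$, $\dot z=0$. Its adjoint equation $\dot\nu=-(H^i)^*(\sigma\nu_0)$ keeps $\ip{\nu}{v}=\sum_{a\ne3}\ip{\nu_a}{u_a}$ constant. Let $\mu=5m$, $\zeta_j=2\pi j/\mu$ and $S_j(\zeta)=\mu^{-1}W(\zeta+\zeta_j,\zeta)$. The \emph{program} consists of
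\begin{enumerate}
\item the pairs $(1,S_j)$, $(0,\,2\pi/(\mu\vartheta))$ for $j=0,\dots,\mu-1$;
\item the instruction $(1,-c_1)$, followed by $\mu$ copies of $(2,\,-(c_2+f)/\mu)$.
\end{enumerate}
Every $\sigma$ has degree at most $4m$ and satisfies $\|\sigma\|_\infty\le C$.

\begin{lemma}\label{lem:program}
Let $x,\lambda\in\cX$ with $\|\lambda\|=1$. Let $v$ be the trajectory of the program that starts from the grounded state with $(u_0,u_1,u_2)=(0,x,1)$. Let $\nu$ be the adjoint trajectory that ends at $(H^3)^*\lambda$. At all times both have degree at most $6m$, and $\|v\|\le C(1+\|x\|)\log m$, $\|\nu\|\le C\log m$. Moreover,
\begin{equation}\label{eq:io}
H^3v^{\rm end}=Wx-f,\qquad\nu_1^{\rm start}=W^\T\lambda,\qquad\ip{\nu_2^{\rm start}}{1}=-\ip{\lambda}{f}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Tu(\zeta)=u(\zeta+2\pi/\mu)$. On grounded states, the $j$-th pair maps $u_0$ to $T(u_0+S_ju_1)$. So any grounded initial state with $u_0=0$ leads to
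\[
H^3v^{\rm end}=\sum_jT^{-j}(S_ju_1)-fu_2 .
\]
The $\mu$-point rectangle rule is exact in degree $4m$. Hence $\sum_jT^{-j}(S_jx)=Wx$ and $\sum_jS_jT^j\lambda=W^\T\lambda$. Since $\ip{\nu}{v}$ is constant, \eqref{eq:io} follows.

For an interval $\mathcal I$ of indices, evaluation on exponentials gives the operator identity
\[
\sum_{j\in\mathcal I}T^{-j}S_j=\sum_l\alpha_l\,\eu^{-\imu l\zeta}\,W\,\eu^{\imu l\zeta},\qquad\alpha_l=\frac1\mu\sum_{j\in\mathcal I}\eu^{\imu l\zeta_j}.
\]
When this operator or its adjoint acts on $\cX$, only $|l|\le4m$ contribute, and there $|\alpha_l|\le C/(1+|l|)$. So both have norm at most $C\log m$ on $\cX$. This bounds $v$.

The component $\nu_0$ is always a translate of $\lambda$. The other components accumulate the terms $\cK_i^*\int\sigma\nu_0$. For $i=1$ these are controlled by the partial sums just estimated, and for $i=2$ by~\eqref{eq:flat}. For $i=0$ they telescope to a difference of two translates of the primitive of $\lambda$. This primitive is bounded in norm, because the frequencies of $\lambda$ are at least $m\vartheta\ge c$. The same expressions give the bound on the degrees. \qed
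\end{proof}

The medium can realize only one $H_\beta$ at a time, so we split the instructions. By~\cite{Suzuki,Yoshida}, for each $n$ there is a finite sequence of real numbers $a_j$ and indices $\beta_j$ such that
\[
\prod_j\exp(\eta a_jX_{\beta_j})\quad\text{and}\quad\exp\Bigl(\eta\sum_\beta X_\beta\Bigr)
\]
agree through order $\eta^n$, as formal series in non-commuting variables $X_4,\dots,X_7$.

Take $\eta=1/\ell$. We lay out each instruction along the $t$-axis as $\ell$ \emph{cycles}. A cycle has one \emph{slot} of $\ell$ columns for each factor of the product, in the order of application. Each slot carries a smooth bump $\varphi\ge0$ of unit integral, supported in its middle third and obtained by rescaling a fixed function. Write $H^i=\sum_\beta c^i_\beta H_\beta$. In the $j$-th slot of a cycle of $(i,\sigma)$, set
\[
\beta(t)=\beta_j,\qquad s(t,y)=\eta\,a_j\,c^i_{\beta_j}\,\varphi(t)\,\sigma(y).
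\]
A function of $t$ is called \emph{slow} if it is smooth and its $j$-th derivative is $O(m^{C_0}\ell^{-j})$ for $0\le j\le n+2$, with $C_0$ independent of $n$.

\begin{lemma}\label{lem:split}
There are slow functions $v(t)$ and $\nu(t)$ of degree at most $(4n+6)m$, with the end values and the norm bounds of Lemma~\ref{lem:program}, such that $z$ is constant and
\[
\partial_tu_0-sH_{\beta(t)}v\qquad\text{and}\qquad\partial_t\nu+H_{\beta(t)}^*(s\nu_0)
\]
are negligible. Both are constant near the ends of each cycle.
\end{lemma}

\begin{proof}
Start each cycle from the exact state of the program at the corresponding time. Expand the solution of $\partial_tu_0=sH_{\beta(t)}v$, $\partial_tz=0$ formally in $\eta$, and truncate after order $n$. Each order raises the degree by at most $4m$, and the operators $\sigma H_\beta$ are bounded on narrow registers. So the residual is $O(\eta^{n+1}\|v\|)$.

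By the product formula, the value at the end of the cycle differs from the next exact state by $O(\eta^{n+1}\|v\|)$, and only in $u_0$. Remove this difference with a smooth ramp inside the cycle. The function $\nu$ is constructed in the same way, backwards in $t$, from the adjoint of the product formula. \qed
\end{proof}

\subsection{The medium}

Put a \emph{reading slot} before the instruction slots and a \emph{test slot} after them. Let $N$ be the least odd multiple of $9$ for which all slots fit into $N/2\le t\le3N/4$, and place them there. Then $N\asymp m\ell^2$. Outside the instruction slots, set $s=0$ and continue $v$ and $\nu$ by constants. Define
\begin{equation}\label{eq:medium}
L(t,y)=I+(\kappa-1)\Pi(t,y),\qquad e^0=(1/N,\,0),
\end{equation}
where $\Pi(t,y)$ is the orthogonal projection onto the span of all vectors assigned to the pixel by the following list.
\begin{enumerate}
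\item \emph{Plate.} For $0\le t\le N/4$, all rows receive $\R^2$.
\item \emph{Wires.} For $N/4<t\le3N/4$, class $0$ receives $(1,-s)$ and classes $4,\dots,8$ receive $(1,0)$. Class $1$ receives $(1,0)$ for $N/2\le t\le3N/4$. Class $2$ receives $(1,0)$ for $N/2\le t<N$.
\item \emph{Switches.} In the middle third of an instruction slot, class $\beta(t)$ receives $\R^2$. In the middle third of the test slot, classes $4$ and $5$ receive $\R^2$.
\end{enumerate}

\begin{theorem}\label{thm:lower}
Fix a collocation scheme, $\delta\in(0,1)$ and $b\ge1$. Every system~\eqref{eq:dense} with $k\le m^b$ can be solved to relative residual $\varepsilon$ by solving $O(\log(1/\varepsilon))$ systems~\eqref{eq:LS} to tolerance $1/2$. These have anisotropic conductivities, a constant load, and
\[
N\asymp m^{1+\delta},\qquad\kappa\asymp N^2k^2\log^4m .
\]
The remaining work is randomized and has expected cost $\Ot(N^2\log(1/\varepsilon))$.
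\end{theorem}

\begin{proof}
It suffices to find $\bar x$ with $\|W\bar x-f\|\le1/2$ from one cell problem, and then to repeat with the normalized residual. We use the medium~\eqref{eq:medium}. Its entries are computed by FFTs in $\Ot(N^2)$ operations.

For a periodic potential $u$, write $U=t/N+u$ and $e=(e_1,e_2)=e^0+Gu$. We measure energy by $\mathcal E=\sum_{t=0}^{N-1}\ip{Le}{e}$. The Fourier modes of a slow periodic function above frequency $\pi/2$ contribute negligibly to it and to its derivative. So on slow functions, the discrete derivative in $t$ and its transpose agree with $\partial_t$ and $-\partial_t$, and sums agree with integrals, up to negligible errors. We denote equality up to such errors by $\simeq$. In particular, suppose that $\Phi$ is slow and supported in an interval shorter than $N$, and that $u$ is bounded by a fixed power of $m$. Then
\begin{equation}\label{eq:parts}
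\sum_t\Phi\,e_1\simeq-\sum_t(\partial_t\Phi)\,U .
\end{equation}

\emph{Step 1: a field of small energy.} Let $x=W^{-1}f$, so that $\|x\|\le k$. We define a trial function $U$ through its registers. On the plate they vanish. Between $N/4$ and $N/2$, registers $1$ and $2$ pass smoothly to $x$ and $1$. On $[N/2,3N/4]$ we use $v(t)$ from Lemma~\ref{lem:split}. Between $3N/4$ and $N$, all registers pass smoothly to $1$, with register $2$ staying constant.

It remains to define $u_3$ on $[N/2,3N/4]$. In an instruction slot, take the value that makes $(DU)_{\beta(t)}=0$. Multiply it by a slow cutoff that equals $1$ on the middle third and vanishes near the ends of the slot. Do the same in the test slot with $\beta=4$, and put $u_3=0$ in the rest of $[N/2,3N/4]$. Then $U-t/N$ is slow and periodic, and all registers are narrow.

Where $s\ne0$ we have $(DU)_0=H_{\beta(t)}v$, so $e_1-se_2\simeq0$ on the wires of class $0$. In the middle third of the test slot, $(DU)_4=0$ and $H^3v=Wx-f=0$ imply $(DU)_5=0$. On the other wires $U$ is constant in $t$, and on the plate it vanishes. Hence $\Pi e\simeq0$. Also $\|e(t)\|\le Ck\log m$ for all $t$. For large $n$, the minimal energy is therefore at most $CNk^2\log^2m$.

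\emph{Step 2: the values on the wires.} From now on, $u$ is the potential returned by the solver, and $v$ collects the registers of $U$ other than the third. The energy of $u$ is at most $5/4$ times the minimum. Thus
\begin{equation}\label{eq:rho}
\rho^2:=\sum_{t=0}^{N-1}\|\Pi e(t)\|^2\le CNk^2\kappa^{-1}\log^2m .
\end{equation}
For a weight $\psi$ write $U^\psi=\sum_t\psi(t)U(t,\cdot)$. Take a slow $\psi$ of unit integral, supported in the plate, with $0\le\psi\le C/N$. Add a constant to $u$ so that $U^\psi$ has mean zero. By~\eqref{eq:elliptic} and the energy bound, $u$ is then bounded by a fixed power of $m$. Since $\Pi=I$ on the plate,
\[
\|U^\psi\|\le CN\|DU^\psi\|\le C\sqrt N\rho .
\]

Let $\varphi$ be the bump of the reading slot. On classes $0,4,\dots,8$, apply~\eqref{eq:parts} with $\partial_t\Phi=\psi-\varphi$. On class $2$, apply it with $\partial_t\Phi=\varphi-\psi(\cdot-N)$ and use $U(t+N)=U(t)+1$. In each case $|\Phi|\le1$, and $|e_1|\le|\Pi e|$ on the support of $\Phi$. So the registers of $U^\varphi$ satisfy, up to negligible terms,
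\begin{equation}\label{eq:wires}
\|u_2^\varphi-1\|+\|u_0^\varphi\|+\sum_{a=4}^8\|u_a^\varphi\|\le C\sqrt N\rho .
\end{equation}

\emph{Step 3: testing with the adjoint trajectory.} Let $\lambda\in\cX$ with $\|\lambda\|=1$, and take $\nu(t)$ from Lemma~\ref{lem:split}. Let $\widehat\varphi$ be the bump of the test slot, and let $\chi$ be the compactly supported primitive of $\varphi-\widehat\varphi$. Then $\chi=1$ on the instruction slots. Apply~\eqref{eq:parts} with $\Phi=\chi\nu_a$ on each class $a\ne3$, and use the adjoint equation. This gives
\begin{equation}\label{eq:dual}
\ip{\nu^{\rm start}}{v^\varphi}\simeq\sum_t\Bigl[\widehat\varphi\,\ip{\lambda}{H^3v}+\ip{s\nu_0}{H_{\beta(t)}v}-\chi\sum_{a\ne3}\ip{\nu_a}{(e_1)_a}\Bigr].
\end{equation}
The registers $\lambda$ and $s\nu_0$ are narrow, so~\eqref{eq:H} expresses the first two terms through $e_2$. The right-hand side then involves only the following quantities:
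\begin{itemize}
\item $e_1-se_2$ on the wires of class $0$, and $e_1$ on the other wires;
\item $e_2$ on class $\beta(t)$, in the middle third of an instruction slot;
\item $e_2$ on classes $4$ and $5$, in the middle third of the test slot.
\end{itemize}
Each is bounded pointwise by $C|\Pi e|$ and is tested against a function of norm at most $C\log m$. So the right-hand side of~\eqref{eq:dual} is at most $C\sqrt N\rho\log m$ in modulus.

Let $\bar x$ be the orthogonal projection of $u_1^\varphi$ onto $\cX$. It is computed from $u$ in $\Ot(N^2)$ operations and does not depend on $\lambda$. By~\eqref{eq:io} and~\eqref{eq:wires}, the left-hand side of~\eqref{eq:dual} differs from $\ip{\lambda}{W\bar x-f}$ by at most $C\sqrt N\rho\log m$ plus a negligible term. Taking the supremum over $\lambda$ and using~\eqref{eq:rho}, we obtain for large $n$
\[
\|W\bar x-f\|\le C\,Nk\,\kappa^{-1/2}\log^2m+o(1).
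\]
This is at most $1/2$ when $\kappa$ is a large constant multiple of $N^2k^2\log^4m$. \qed
\end{proof}

For~\eqref{eq:dense}, CG on the normal equations costs $O(m^2k\log(1/\varepsilon))$, and elimination costs $O(m^\omega)$. The two bounds meet at $k=m^{\omega-2}$. For the best available $\omega$, we know of no algorithm that is polynomially faster there in the worst case.

\begin{corollary}\label{cor:optimal}
Fix a collocation scheme and $\omega\in(2,3]$. Suppose that~\eqref{eq:LS} can be solved to tolerance $1/2$, for all anisotropic images, either
\begin{enumerate}
\item in $\Ot(N^2\kappa^\gamma)$ operations, for some $0\le\gamma<\gamma(\omega)$; or
\item in $O(N^{\omega'})$ operations whenever $\kappa\le N^{2\omega-2}$, for some $\omega'<\omega$.
\end{enumerate}
Then there is $c>0$ such that every system~\eqref{eq:dense} with $k=m^{\omega-2}$ can be solved to relative residual $\varepsilon$ in $O(m^{\omega-c}\log(1/\varepsilon))$ expected operations.
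\end{corollary}

\begin{proof}
The first assumption implies the second, because $2+(2\omega-2)\gamma<\omega$. For $k=m^{\omega-2}$ and large $m$, the media of Theorem~\ref{thm:lower} have $\kappa\le N^{2\omega-2}$. It remains to choose $\delta$ with $(1+\delta)\max\{2,\omega'\}<\omega$. \qed
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have studied the worst-case dependence of planar FFT-based homogenization on the contrast, in exact arithmetic. The findings are as follows.
\begin{enumerate}
\item For every localized scheme, a heterogeneous reference medium lowers the exponent of the contrast from $1/2$ to $\gamma(\omega)\le1/4$, on arbitrary images. The reason is that an annulus of contrast $K$ transmits only about $\sqrt K$ independent solutions.
\item For filtered collocation with anisotropic phases, $\gamma(\omega)$ is optimal unless dense linear systems can be solved polynomially faster than by both CG and elimination. The reduction is unconditional, but the hardness of dense systems is an assumption.
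\item The same obstacle applies to the original Moulinec--Suquet system. A solver of cost $\Ot(N^2)$ for all anisotropic images would solve dense systems of polynomially bounded condition number in $O(m^{2+\delta})$ operations for every $\delta>0$. At contrast $N^{2\omega-2}$, the bound $N^\omega$ of Proposition~\ref{prop:direct} is optimal in the sense of Corollary~\ref{cor:optimal}.
\end{enumerate}
We have not lowered the exponent $1/2$ in three dimensions, nor for the unfiltered scheme when $\kappa\le N^{2\omega-4}$. Whether the reduction can be carried out with isotropic phases is also open. The logarithmic factors have not been optimized, and we make no claim about practical running times.

\begin{thebibliography}{99}

\bibitem{Alman} Alman, J., Duan, R., Vassilevska Williams, V., Xu, Y., Xu, Z., Zhou, R.: More asymmetry yields faster matrix multiplication. In: Proc. SODA (2025)

\bibitem{BH} Bebendorf, M., Hackbusch, W.: Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. Numer. Math. 95, 1--28 (2003)

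\bibitem{BHV} Boman, E.G., Hendrickson, B., Vavasis, S.: Solving elliptic finite element systems in near-linear time with support preconditioners. SIAM J. Numer. Anal. 46, 3264--3284 (2008)

\bibitem{BD} Brisard, S., Dormieux, L.: FFT-based methods for the mechanics of composites: a general variational framework. Comput. Mater. Sci. 49, 663--671 (2010)

\bibitem{spaND} Cambier, L., Chen, C., Boman, E.G., Rajamanickam, S., Tuminaro, R.S., Darve, E.: An algebraic sparsified nested dissection algorithm using low-rank approximations. SIAM J. Matrix Anal. Appl. 41, 715--746 (2020)

\bibitem{EM} Eyre, D.J., Milton, G.W.: A fast numerical scheme for computing the response of composites using grid refinement. Eur. Phys. J. Appl. Phys. 6, 41--47 (1999)

\bibitem{George} George, A.: Nested dissection of a regular finite element mesh. SIAM J. Numer. Anal. 10, 345--363 (1973)

\bibitem{HMT} Halko, N., Martinsson, P.G., Tropp, J.A.: Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. SIAM Rev. 53, 217--288 (2011)

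\bibitem{HY} Ho, K.L., Ying, L.: Hierarchical interpolative factorization for elliptic operators: differential equations. Comm. Pure Appl. Math. 69, 1415--1451 (2016)

\bibitem{KZ} Kyng, R., Zhang, P.: Hardness results for structured linear systems. In: Proc. FOCS (2017)

\bibitem{Lad} Ladeck\'y, M., Pultarov\'a, I., Bignonnet, F., J\"odicke, I., Zeman, J., Pastewka, L.: Jacobi-accelerated FFT-based solver for smooth high-contrast data. arXiv:2508.02613 (2025)

\bibitem{LRT} Lipton, R.J., Rose, D.J., Tarjan, R.E.: Generalized nested dissection. SIAM J. Numer. Anal. 16, 346--358 (1979)

\bibitem{MS} Moulinec, H., Suquet, P.: A fast numerical method for computing the linear and nonlinear mechanical properties of composites. C. R. Acad. Sci. Paris II 318, 1417--1423 (1994)

\bibitem{S20} Schneider, M.: Lippmann--Schwinger solvers for the computational homogenization of materials with pores. Int. J. Numer. Methods Eng. 121 (2020), doi:10.1002/nme.6508

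\bibitem{SMK} Schneider, M., Merkert, D., Kabel, M.: FFT-based homogenization for microstructures discretized by linear hexahedral elements. Int. J. Numer. Methods Eng. 109, 1461--1489 (2017)

\bibitem{SOK} Schneider, M., Ospald, F., Kabel, M.: Computational homogenization of elasticity on a staggered grid. Int. J. Numer. Methods Eng. 105, 693--720 (2016)

\bibitem{ST} Spielman, D.A., Teng, S.H.: Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. SIAM J. Matrix Anal. Appl. 35, 835--885 (2014)

\bibitem{Suzuki} Suzuki, M.: Fractal decomposition of exponential operators with applications to many-body theories and Monte Carlo simulations. Phys. Lett. A 146, 319--323 (1990)

\bibitem{VZM} Vond\v{r}ejc, J., Zeman, J., Marek, I.: Analysis of a Fast Fourier Transform based method for modeling of heterogeneous materials. arXiv:1107.4830 (2011)

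\bibitem{WAP} Willot, F., Abdallah, B., Pellegrini, Y.P.: Fourier-based schemes with modified Green operator for computing the electrical response of heterogeneous media with accurate local fields. Int. J. Numer. Methods Eng. 98, 518--533 (2014)

\bibitem{Yoshida} Yoshida, H.: Construction of higher order symplectic integrators. Phys. Lett. A 150, 262--268 (1990)

\bibitem{ZVNM} Zeman, J., Vond\v{r}ejc, J., Nov\'ak, J., Marek, I.: Accelerating a FFT-based solver for numerical homogenization of periodic media by conjugate gradients. J. Comput. Phys. 229, 8065--8071 (2010)

\end{thebibliography}

\end{document}
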